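# The half-space step of the subgradient extragradient method is NP-hard on the manifold of positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subgradient extragradient method replaces a program over the feasible set by a program over a half-space, which is meant to be cheaper. We study the cost of this step on the Hadamard manifold of $n\times n$ positive definite matrices with the affine-invariant metric, for half-spaces based at the identity. If a point has condition number at most $4$, its projection onto a half-space is unique, and an explicit iteration converges to it at a linear rate independent of $n$. For condition number $\kappa$, an explicit formula gives the distance within a factor $\sqrt\kappa$. However, when $n$ is part of the input, approximating the distance within some absolute constant factor is NP-hard. This holds for one fixed half-space in each dimension and for condition numbers bounded by an absolute constant. Consequently, a single iteration of the method is NP-hard in the worst case, even for monotone equilibrium problems on a geodesic segment.

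*Keywords:* Equilibrium problem, Hadamard manifold, Subgradient extragradient algorithm, Half-space, Hardness of approximation.
*2020 MSC:* Primary 90C33; Secondary 68Q17, 15B48.

## 1. Introduction

Given a convex set $K$ and a bifunction $f$, the equilibrium problem asks for $x^*\in K$ with $f(x^*,x)\ge0$ for all $x\in K$. The extragradient method (abbreviated EGM) solves two convex programs over $K$ in each iteration. For variational inequalities, Censor, Gibali and Reich [5] replaced $K$ in the second program by a half-space, onto which one can project by a formula. Their subgradient extragradient method (abbreviated SEGM) was adapted to equilibrium problems by Hieu [13]. Ali-Akbari [1] carried it to a Hadamard manifold $M$, where a half-space is a set
$$\{z\in M:\langle a,\exp_p^{-1}z\rangle\le0\},\qquad 0\ne a\in T_pM .$$
The motive given in [1] is again that projections onto half-spaces are explicit. We ask whether this advantage survives on a manifold: *can the half-space step be computed efficiently?*

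Some facts about these sets are known. Their defining functions are all affine only in flat space [14]. Half-spaces are convex on surfaces and in constant curvature [16], but need not be convex in $\mathbb H^2\times\mathbb R$ [6]. The projection method of [9] uses horoballs instead. The distance to a half-space also occurs in classification, as the margin. It has a closed form in real hyperbolic space [11]. For positive definite matrices with the affine-invariant metric, Nguyen and Yang [17] and Chen et al. [7] replace it by a trigonometric surrogate, and [7] points out that the true distance is a nonconvex program. Nonconvexity does not settle our question, as complex hyperbolic space shows (Remark 3.4). We know of no earlier result on the complexity of this projection.

We answer the question for positive definite matrices, with the base point of the half-space moved to the identity. Theorem 3.3 shows that projecting a point of condition number $\kappa\le4$ is a well-conditioned convex program in normal coordinates. It also shows that, for every $\kappa$, the surrogate of [7, 17] is within a factor $\sqrt\kappa$ of the true distance. Our main result, Theorem 4.5, shows that approximation within some absolute constant factor is NP-hard once $\kappa$ may be a large enough absolute constant. Theorem 4.6 realizes the hard instances as the first iteration of SEGM on problems that EGM solves in one iteration.

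The closest hardness results that we know are those of Lai, Lim and Ye [15] and Tang et al. [19]. They concern quadratic programs on Grassmannians and related manifolds, including the positive definite cone. There the objective encodes the instance. Here the objective is the Riemannian distance, the constraint is fixed, and only the point to be projected varies. Our reduction borrows three ideas: encoding independent sets by isotropic subspaces [2], controlling almost commuting matrices by a spectral gap, as for quantum expanders [12], and using $\log\det$ in place of rank [10].

Section 2 recalls the algorithm and the results that we quote. Section 3 treats well-conditioned points. Section 4 proves the hardness theorems.

## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a Hadamard manifold $M$. In [1], the bifunction $f:M\times M\to\mathbb R$ satisfies the following conditions:

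- (C1) $f(x,x)=0$ on $M$, and $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in K$;
- (C2) $f(\cdot,y)$ is upper semicontinuous;
- (C3) $f(x,\cdot)$ is convex and lower semicontinuous;
- (C4) $f(x,z)-f(x,y)-f(y,z)\le\alpha_1d^2(x,y)+\alpha_2d^2(y,z)$ for $x,y,z\in K$.

We call $f$ *monotone* on $K$ if $f(x,y)+f(y,x)\le0$ there.

**Algorithm 2.1** ([1, Algorithm 3.2]). Take $x_0\in K$ and $0<\lambda<\min\{\frac1{2\alpha_1},\frac1{2\alpha_2}\}$.

**Step 1.** Let $y_j$ minimize $\lambda f(x_j,\cdot)+\frac12d^2(x_j,\cdot)$ over $K$. Stop if $y_j=x_j$.

**Step 2.** Let $x_{j+1}$ minimize $\lambda f(y_j,\cdot)+\frac12d^2(x_j,\cdot)$ over
$$T_j=\{z\in M:\langle\exp_{y_j}^{-1}x_j-\lambda v_j,\exp_{y_j}^{-1}z\rangle\le0\},\qquad v_j\in\partial_2f(x_j,y_j).$$

EGM is the same algorithm with $K$ in place of $T_j$. We do not use the convergence theorem of [1].

For real matrices, $\langle A,B\rangle=\operatorname{tr}A^\top B$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The orthogonal projection onto a subspace $V$ is $P_V$, and $t_+=\max\{t,0\}$.

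Let $\mathbb S_n$ be the space of symmetric $n\times n$ matrices and $\mathbb P_n$ the subset of positive definite ones. With the affine-invariant distance
$$d(X,Y)=\|\log(Y^{-1/2}XY^{-1/2})\|,$$
$\mathbb P_n$ is a Hadamard manifold [4]. The function $\log\det$ is affine along geodesics, and $\exp_I\Xi=e^\Xi$. Congruences act transitively by isometries, so every half-space can be brought to the form
$$T(A)=\{X\in\mathbb P_n:\langle A,\log X\rangle\le0\},\qquad 0\ne A\in\mathbb S_n .$$
The *condition number* $\kappa(Y)$ is the ratio of the largest to the smallest eigenvalue of $Y$.

**Proposition 2.2** ([4, Theorem 6.1.4]). *For all $X,Y\in\mathbb P_n$, we have $d(X,Y)\ge\|\log X-\log Y\|$.*

Inputs to computational problems are rational and written in binary. NP-hardness refers to polynomial-time Turing reductions. Let $\operatorname{ind}(\Gamma)$ be the largest size of an independent set in a graph $\Gamma$.

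**Proposition 2.3** (see [8]). *There is $\delta_0>0$ such that it is NP-hard to compute $\operatorname{ind}(\Gamma)$ with additive error at most $\delta_0N$, for graphs with $N$ vertices and maximum degree at most $3$.*

The next statement is Kazhdan's property (T) for $SL_3(\mathbb Z)$.

**Proposition 2.4** (see [3, Section 4.2]). *Let $g_1,\dots,g_6$ be the elementary generators $I+E_{ij}$, $i\neq j$, of $SL_3(\mathbb Z)$. There is an absolute constant $C$ such that, in every orthogonal representation of this group, every vector $z$ lies within distance $C\max_j\|g_jz-z\|$ of an invariant vector.*

## 3. Projection algorithm for well-conditioned points

Fix $Y\in\mathbb P_n$ and a half-space $T(A)$. Put
$$F(\Xi)=\tfrac12d^2(Y,e^\Xi),\qquad \Pi(\Xi)=\Xi-\frac{\langle A,\Xi\rangle_+}{\|A\|^2}A .$$
The gradient of $F$ on $\mathbb S_n$ is explicit. In an orthonormal eigenbasis of $\Xi$, with eigenvalues $\xi_i$, it is the entrywise product of $\log(e^{\Xi/2}Y^{-1}e^{\Xi/2})$ with the matrix of the numbers $\frac{\sinh((\xi_i-\xi_j)/2)}{(\xi_i-\xi_j)/2}$, read as $1$ when $\xi_i=\xi_j$.

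**Algorithm 3.1.** Set $\Xi_0=\Pi(\log Y)$ and $\Xi_{j+1}=\Pi(\Xi_j-\nabla F(\Xi_j))$.

The analysis rests on the following estimate, which holds on the whole tangent space.

**Lemma 3.2.** *Let $\kappa=\kappa(Y)$ and*
$$q=(\sqrt\kappa-1)^2\Big(\frac16+\frac{\pi}{2(\sqrt\kappa+1)}\Big).$$
*At every $\Xi\in\mathbb S_n$, the eigenvalues of the Euclidean Hessian of $F$ lie in $[1-q,1+q]$.*

**Proof.** Multiplying $Y$ by a positive scalar translates the argument of $F$. So we may assume that the extreme eigenvalues of $Y$ are $\kappa^{\pm1/2}$. Put
$$C=(Y-I)(Y+I)^{-1},\qquad c=\|C\|_{\rm op}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Let $h(x)=\tanh(x/2)$ and $S_s=h(\Xi-sI)=(e^\Xi+e^sI)^{-1}(e^\Xi-e^sI)$. Direct multiplication gives
$$e^\Xi+e^sY=\tfrac12(e^\Xi+e^sI)(I-S_sC)(I+Y).\tag{3.1}$$
For fixed $u\in\mathbb R$ and $r\to\infty$,
$$\int_{-r}^r\log(e^u+e^s)\,ds=ru+\frac{r^2+u^2}2+\frac{\pi^2}6+o(1),\qquad \int_{-r}^rh(u-s)\,ds=2u+o(1).$$
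Define
$$G_r(\Xi)=\int_{-r}^r\big[\log\det(I-S_sC)+\operatorname{tr}(S_sC)\big]\,ds .$$
Take $\log\det$ in (3.1). Apply the scalar formulas to the logarithms $u_i$ of the eigenvalues of $Y^{-1}e^\Xi$ and to the eigenvalues of $\Xi$. Since $\sum u_i^2=2F(\Xi)$ and $\sum u_i-\operatorname{tr}\Xi$ is independent of $\Xi$, we get
$$G_r(\Xi)-G_r(0)\longrightarrow F(\Xi)-F(0)-\tfrac12\|\Xi\|^2+2\langle C,\Xi\rangle .\tag{3.2}$$

Let dots denote derivatives with respect to $\Xi$ in a direction $W\in\mathbb S_n$, and put $B_s=C(I-S_sC)^{-1}$. The second derivative of the integrand of $G_r$ is
$$-\operatorname{tr}\big((B_s-C)\ddot S_s\big)-\operatorname{tr}(B_s\dot S_sB_s\dot S_s).$$
Since $\|S_s\|_{\rm op}\le1$, its absolute value is at most
$$\frac{c^2}{1-c}\|\ddot S_s\|_1+\frac{c^2}{(1-c)^2}\|\dot S_s\|^2,\tag{3.3}$$
where $\|\cdot\|_1$ is the trace norm.

In an eigenbasis of $\Xi$,
$$(\dot S_s)_{ij}=W_{ij}\int_0^1h'(t\xi_i+(1-t)\xi_j-s)\,dt .$$
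Jensen's inequality gives $\int_{\mathbb R}\|\dot S_s\|^2ds\le\|W\|^2\int_{\mathbb R} (h')^2=\frac23\|W\|^2$.

Next, $h(x)=\sum_\omega 2/(x-i\omega)$, summed symmetrically over the odd multiples $\omega$ of $\pi$. With $R_\omega=(\Xi-(s+i\omega)I)^{-1}$, this yields
$$\ddot S_s=4\sum_\omega R_\omega WR_\omega WR_\omega .$$
We have $\|R_\omega\|_{\rm op}\le1/|\omega|$, $\|WR_\omega\|=\|R_\omega W\|$ and $\int_{\mathbb R}\|R_\omega W\|^2ds=\pi\|W\|^2/|\omega|$. Hölder's inequality therefore gives
$$\int_{\mathbb R}\|\ddot S_s\|_1\,ds\le4\pi\sum_\omega\omega^{-2}\|W\|^2=\pi\|W\|^2 .$$

Thus the integral of (3.3) is at most
$$\Big(\frac{\pi c^2}{1-c}+\frac{2c^2}{3(1-c)^2}\Big)\|W\|^2=q\|W\|^2 .$$
Hence both functions $\frac q2\|\Xi\|^2\pm G_r(\Xi)$ are convex. Convexity passes to the limit in (3.2), and $F$ is smooth, so the lemma follows. □

**Theorem 3.3.** *Let $\rho_0=\langle A,\log Y\rangle_+/\|A\|$, and let $\{\Xi_j\}$ be generated by Algorithm 3.1. Then:*

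1. *$\rho_0\le d(Y,T(A))\le d(Y,e^{\Xi_0})\le\sqrt{\kappa(Y)}\,\rho_0$.*
2. *If $\kappa(Y)\le4$, then $Y$ has a unique nearest point $e^{\Xi_*}$ in $T(A)$, and $\|\Xi_j-\Xi_*\|\le0.7^j\|\Xi_0-\Xi_*\|$.*

**Proof.** 1) The first inequality follows from Proposition 2.2, and the second from $e^{\Xi_0}\in T(A)$. Both $F$ and $\nabla F$ vanish at $\log Y$, so Lemma 3.2 gives $d^2(Y,e^{\Xi_0})\le(1+q)\rho_0^2$. Finally, $q\le(\sqrt\kappa-1)^2\le\kappa-1$, because $\frac16+\frac\pi4<1$.

2) Here $q\le(1+\pi)/6<0.7$. So $F$ is strongly convex and has a unique minimizer $\Xi_*$ on $\{\langle A,\Xi\rangle\le0\}$. The map $\Xi\mapsto\Pi(\Xi-\nabla F(\Xi))$ fixes $\Xi_*$ and is $q$-Lipschitz. □

Sharon and Wendland [18] compare $d(X,Y)$ with $\|\log X-\log Y\|$ in terms of the condition numbers of both points. Lemma 3.2 needs only that of $Y$, which matters because $e^{\Xi_j}$ may be badly conditioned.

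**Remark 3.4.** A nonconvex half-space can still be easy to handle. In the ball model of complex hyperbolic space of complex dimension at least two, the half-spaces $\{z:\operatorname{Re}\langle a,z\rangle\le0\}$, $|a|=1$, are not convex. The distance satisfies
$$\cosh^2d(x,z)=\frac{|1-\langle z,x\rangle|^2}{(1-|x|^2)(1-|z|^2)} .$$
Let $\operatorname{Re}\langle a,x\rangle>0$. Write $z=z'+z''$ with $z'\in\mathbb Cx$ and $z''\perp\mathbb Cx$, and put $s=1+(1-|x|^2)\sinh^2\rho$. The ball of radius $\rho$ about $x$ is then the ellipsoid
$$s|z'-x/s|^2+(s-|x|^2)|z''|^2\le(s-1)(s-|x|^2)/s .$$
It first touches the half-space when $(s-1)(s-|\langle a,x\rangle|^2)=(\operatorname{Re}\langle a,x\rangle)^2$. So the projection is found by solving a quadratic equation.

## 4. Hardness of the half-space step

In this section $n=11k$, and $E\subset\mathbb R^n$ is the span of the first $k$ coordinate vectors. We use the half-space
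$$\mathcal T_k=T(-P_E)=\Big\{X\in\mathbb P_n:\sum_{i=1}^k(\log X)_{ii}\ge0\Big\}.$$
The main results are Theorems 4.5 and 4.6. The reduction passes from graphs to resolutions of the identity, then to a log-determinant program, and finally to the distance from $\mathcal T_k$.

A *resolution* is a family $P_0,\dots,P_{10}$ of mutually orthogonal projections on $\mathbb R^k$, possibly zero, whose sum is $I$. For $H=(H_0,\dots,H_{10})\in\mathbb S_k^{11}$, put
$$\mu(H)=\min\Big\{\sum_{t=0}^{10}\langle H_t,P_t\rangle:(P_t)\text{ a resolution}\Big\}.$$

**Lemma 4.1.** *For every $N\ge2$ there are an integer $D\le6N^2$ and orthogonal matrices $W_1,\dots,W_7$ on $\mathbb R^N\otimes\mathbb R^D$ with the following properties. They can be approximated to any fixed accuracy in operator norm in time polynomial in $N$. They commute with $\mathcal D=\{\operatorname{diag}(p)\otimes I:p\in\mathbb R^N\}$. For an absolute constant $C_1$ and every matrix $Q$,*
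$$\operatorname{dist}(Q,\mathcal D)\le C_1\max_j\|W_jQW_j^\top-Q\| .$$

**Proof.** Choose a prime $r\in[N,2N]$. The group $SL_3(\mathbb Z)$ acts doubly transitively on the projective plane over $\mathbb F_r$. Its representation on real functions with sum zero has dimension $D=r^2+r$, and only scalars commute with it. Let $U_j$ represent $g_j$ in an orthonormal basis obtained by Gram–Schmidt, and put $W_j=I\otimes U_j$ for $j\le6$.

Choose $l$ with $D/2<2^l\le D$, so that $2^l\ge N$. Take $N$ rows of the Sylvester–Hadamard matrix of order $2^l$, and pad them with ones to get $c_1,\dots,c_N\in\{\pm1\}^D$. Then $|c_v-c_w|^2=2^{l+1}>D$ for $v\ne w$. Put $W_7=\bigoplus_v\operatorname{diag}(c_v)$. All seven matrices commute with $\mathcal D$.

Let $e$ be the maximum in the statement. Proposition 2.4, applied to conjugation, gives an $N\times N$ matrix $p$ with $\|Q-p\otimes I\|\le Ce$. Moreover,
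$$\operatorname{dist}^2(p\otimes I,\mathcal D)=D\sum_{v\ne w}p_{vw}^2\le\sum_{v,w}p_{vw}^2|c_v-c_w|^2=\|W_7(p\otimes I)-(p\otimes I)W_7\|^2 .$$
The last expression is at most $(1+2C)^2e^2$. So $C_1=1+3C$ works. □

**Lemma 4.2.** *There is a rational $\delta\in(0,1)$ such that it is NP-hard to compute $\mu(H)$ with additive error at most $\delta k$, for $\|H_t\|_{\rm op}\le\frac12$.*

**Proof.** Let $\Gamma$ have $N\ge2$ vertices, maximum degree at most $3$ and adjacency matrix $A_\Gamma$. Take $D$ and $W_1,\dots,W_7$ from Lemma 4.1, and put $W_8=I$, $m=ND$ and $k=10m$. Let $B$ be the symmetric matrix with $10\times10$ blocks of size $m$ given by
$$B_{12}=\tfrac13A_\Gamma\otimes I,\qquad B_{s,9}=I,\qquad B_{s,10}=W_s\qquad(1\le s\le8),$$
and their transposes, all other blocks being zero. The sum of the operator norms in each block row is at most $8$, so $\|B\|_{\rm op}\le8$.

Let $V_1,\dots,V_{10}$ be the block columns of $(I+B/10)^{1/2}$. Then $V_t^\top V_t=I$, and $V_s^\top V_t=B_{st}/10$ for $s\ne t$. Put $\Pi_t=V_tV_t^\top$. Let $w_t=2$ for $t\le8$, and let $w_9=w_{10}=8$. For a constant $\beta\in(0,1]$ chosen below, define
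$$H_0=0,\qquad H_t=w_t\big(401(I-\Pi_t)-\Pi_t\big)-\mathbf 1_{\{t=1\}}\beta\,\Pi_1\qquad(1\le t\le10).$$
We claim that
$$\mu(H)=-16m-\beta D\operatorname{ind}(\Gamma).\tag{4.1}$$

For a vertex set $S$, write $\chi_S=\operatorname{diag}(\mathbf 1_S)\otimes I$. Suppose first that $S$ is a maximum independent set. Put $P_t=V_t\chi_SV_t^\top$ for $1\le t\le8$ and $P_t=V_t(I-\chi_S)V_t^\top$ for $t=9,10$. These projections are mutually orthogonal, because $\chi_SB_{12}\chi_S=0$ and $\chi_S$ commutes with every $W_s$. Completing them by $P_0$ gives a resolution whose value is the right side of (4.1).

Now let $(P_t)$ be any resolution. For $t\ge1$, put $Q_t=V_t^\top P_tV_t$ and $e_t=\|(I-\Pi_t)P_t\|$. Then $0\preceq Q_t\preceq I$, $\langle\Pi_t,P_t\rangle=\operatorname{tr}Q_t$ and $\langle I-\Pi_t,P_t\rangle=e_t^2$. For $s\ne t$, the relation $P_sP_t=0$ gives
$$\|P_sV_sB_{st}V_t^\top P_t\|=10\|P_s\Pi_s\Pi_tP_t\|\le10(e_s+e_t).\tag{4.2}$$
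For $s\le8<t$, the matrix $B_{st}$ is orthogonal, and the square of the left side of (4.2) is $\langle Q_s,B_{st}Q_tB_{st}^\top\rangle$. Expanding the square below and using $\operatorname{tr}Q_t^2\le\operatorname{tr}Q_t$, we obtain
$$\|I-Q_s-B_{st}Q_tB_{st}^\top\|^2\le m-\operatorname{tr}Q_s-\operatorname{tr}Q_t+400(e_s^2+e_t^2).$$
Each index $t$ occurs in $w_t$ of these sixteen pairs. Summing over the pairs gives
$$\sum_t\langle H_t,P_t\rangle\ge-16m+\Delta^2-\beta\operatorname{tr}Q_1,\tag{4.3}$$
where
$$\Delta^2=\sum_{s\le8<t}\|I-Q_s-B_{st}Q_tB_{st}^\top\|^2+\sum_{t=1}^{10}e_t^2 .$$

Write $X\approx X'$ if $\|X-X'\|$ is at most an absolute constant times $\Delta$. The pairs $(s,9)$ give $Q_s\approx Q_1$ for $s\le8$. The pair $(8,10)$ gives $Q_{10}\approx I-Q_1$. The pairs $(s,10)$ then give $W_sQ_1W_s^\top\approx Q_1$. By Lemma 4.1, $Q_1\approx Q$ for some $Q\in\mathcal D$. Also,
$$\operatorname{tr}(Q_1-Q_1^2)=\|(I-\Pi_1)P_1V_1\|^2\le e_1^2 .$$
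Hence rounding the eigenvalues of $Q_1$ to $0$ or $1$ gives a projection $R\approx Q_1$. Rounding the diagonal entries of $Q$ gives some $\chi_S$, and $\|Q-\chi_S\|\le\|Q-R\|$ by the Hoffman–Wielandt inequality. Therefore $Q_1\approx Q_2\approx\chi_S$.

By (4.2), $Q_1B_{12}Q_2\approx0$, and so $\chi_SB_{12}\chi_S\approx0$. If $S$ spans $z$ edges, then $\|\chi_SB_{12}\chi_S\|^2=2Dz/9$ and $|S|\le\operatorname{ind}(\Gamma)+z$. Since $\langle Q_1,\chi_S\rangle\le\operatorname{tr}\chi_S$, it follows that
$$\operatorname{tr}Q_1\le\operatorname{tr}Q_1^2+e_1^2\le D|S|+\|Q_1-\chi_S\|^2+e_1^2\le D\operatorname{ind}(\Gamma)+C_2\Delta^2 .$$
Here $C_2$ is an absolute positive integer that does not depend on $\beta$. Taking $\beta=1/C_2$ in (4.3) proves (4.1).

Thus $\mu(H)/k=-\frac85-\beta\operatorname{ind}(\Gamma)/(10N)$. Divide the $H_t$ by $10^4$, which brings their operator norms below $\frac13$. Then replace them by rational symmetric approximations of sufficiently small fixed error in operator norm. This takes polynomial time and changes $\mu(H)/k$ by at most that error. Proposition 2.3 completes the proof. □

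For $H$ with $\|H_t\|_{\rm op}\le\frac12$, put $R_t=(I+H_{t-1}-H_t)^{1/2}$ for $1\le t\le10$. Then $R_t^2\preceq2I$, and
$$\widetilde H_j:=jI+\sum_{t>j}R_t^2=H_j+10I-H_{10}\qquad(0\le j\le10).$$
Consequently,
$$\tilde\mu:=\mu(\widetilde H)=\mu(H)+10k-\operatorname{tr}H_{10},$$
and $\tilde\mu\le10k$ because $\widetilde H_{10}=10I$. For a $10k\times k$ matrix $Z$ with square blocks $Z_1,\dots,Z_{10}$, define
$$J(Z)=\|Z\|^2+\frac1\tau\log\det\Sigma(Z),\qquad \Sigma(Z)=I+\sum_{t=1}^{10}e^{\tau t}(Z_t-R_t)^\top(Z_t-R_t).$$

**Lemma 4.3.** *Let $\varepsilon,\tau>0$ satisfy $30e^{-\tau\varepsilon/2}\le\varepsilon$ and $\tau\varepsilon\ge\log21$. Then $J(Z)\ge\tilde\mu-2\varepsilon k$ for every $Z$. Moreover, $J(Z)\le\tilde\mu+\varepsilon k$ for some $Z$ with $\|Z\|^2\le20k$.*

**Proof.** Let $x$ be a unit eigenvector of $\Sigma(Z)$ with eigenvalue $e^{\tau s}$, where $s\ge0$. Put $j=\min\{10,\lfloor s+\varepsilon\rfloor\}$. For $j<t\le10$,
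$$|(Z_t-R_t)x|\le e^{\tau(s-t)/2}\le e^{-\tau\varepsilon/2},$$
so $|Z_tx|^2\ge|R_tx|^2-3e^{-\tau\varepsilon/2}$. Since $s\ge j-\varepsilon$, we get
$$s+|Zx|^2\ge\langle\widetilde H_jx,x\rangle-2\varepsilon .$$
Sum this over an orthonormal eigenbasis. Grouping the eigenvectors by $j$ produces a resolution, which proves the first assertion.

For the second, take a resolution attaining $\tilde\mu$ and set $Z_t=R_t\sum_{j<t}P_j$. Then
$$\|Z\|^2=\sum_j\sum_{t>j}\langle R_t^2,P_j\rangle\le20k,\qquad \Sigma(Z)\preceq I+2\sum_{t=1}^{10}e^{\tau t}\sum_{j\ge t}P_j\preceq21\sum_{j=0}^{10}e^{\tau j}P_j .$$
Hence $J(Z)\le\tilde\mu+k\tau^{-1}\log21$. □

The next lemma connects such programs with the Riemannian distance.

**Lemma 4.4.** *Let $0<\varepsilon\le\frac14$, $\gamma\ge1$ and $L\ge32\gamma/\varepsilon^2$. Let $G\in\mathbb P_n$ satisfy $\|\log G\|_{\rm op}\le\gamma$, and put*
$$\Theta=\frac{d^2(e^{-L}G^{-1},\mathcal T_k)-kL^2}{2L},\qquad \psi(Z)=\log\det\left(\begin{pmatrix}I\\Z\end{pmatrix}^{\!\top}G\begin{pmatrix}I\\Z\end{pmatrix}\right).$$
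*Then:*

1. *$\Theta\ge\inf_Z\{(1-3\varepsilon)L\|Z\|^2+\psi(Z)\}$.*
2. *$\Theta\le L\|Z\|^2+\psi(Z)+k\log2+2n\gamma^2/L$ whenever $L\|Z\|^2\le\gamma k$.*

**Proof.** Call $\Xi\in\mathbb S_n$ *feasible* if $\langle P_E,\Xi\rangle\ge kL$. Multiplication by $e^L$ is an isometry, so the distance in $\Theta$ is the minimum of $d(G^{-1},e^\Xi)$ over feasible $\Xi$.

Let $\xi_1\ge\dots\ge\xi_n$ be the eigenvalues of $\Xi$. Let $u_1\ge\dots\ge u_n$ be the logarithms of the eigenvalues of $e^{\Xi/2}Ge^{\Xi/2}$. Then $d(G^{-1},e^\Xi)=|u|$, and $|u_i-\xi_i|\le\gamma$ by the min–max principle. Let $b\in\mathbb R^n$ have its first $k$ entries equal to $L$ and the others zero. Then
$$\frac{|u|^2-kL^2}{2L}=\sum_{i\le k}u_i-kL+\frac{|u-b|^2}{2L}.\tag{4.4}$$
For a $k$-dimensional subspace $V$, let $G_V$ be the compression of $G$ to $V$, and put $g(V)=\log\det G_V$. If $V$ is the graph of $Z:E\to E^\perp$, then $g(V)=\psi(Z)-\log\det(I+Z^\top Z)$. Hence
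$$\psi(Z)-\|Z\|^2\le g(V)\le\psi(Z).\tag{4.5}$$

1) Let $\Xi$ be feasible. Fix an ordered orthonormal eigenbasis of $\Xi$, and let $V$ be the span of its first $k$ vectors. Interlacing gives $\sum_{i\le k}u_i\ge\langle P_V,\Xi\rangle+g(V)$. Thus (4.4) is at least
$$g(V)+\langle P_V-P_E,\Xi\rangle+\frac{|u-b|^2}{2L}.\tag{4.6}$$

Let $\theta_1,\dots,\theta_k$ be the principal angles between $V$ and $E$. Since $n\ge2k$, there are an orthonormal basis $v_i$ of $V$ and orthonormal vectors $w_i\in V^\perp$ such that the vectors $e_i=\cos\theta_i\,v_i+\sin\theta_i\,w_i$ form an orthonormal basis of $E$. Put
$$h_i=\langle\Xi v_i,v_i\rangle-\langle\Xi w_i,w_i\rangle\ge0 .$$
As $V$ is invariant under $\Xi$, we have $\langle P_V-P_E,\Xi\rangle=\sum_ih_i\sin^2\theta_i$.

Let $\Xi'$ have the same eigenbasis as $\Xi$ and the eigenvalues $u_i-b_i$. Then $\|\Xi'-(\Xi-LP_V)\|_{\rm op}\le\gamma$, and therefore
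$$|u-b|^2=\|\Xi'\|^2\ge\sum_i\big(\langle\Xi'v_i,v_i\rangle^2+\langle\Xi'w_i,w_i\rangle^2\big)\ge\frac12\sum_i(L-h_i-2\gamma)_+^2 .$$
So (4.6) is at least $g(V)+\sum_ic_i$, where
$$c_i=h_i\sin^2\theta_i+\frac{(L-h_i-2\gamma)_+^2}{4L}.$$

Call $i$ *good* if $h_i\ge(1-\varepsilon)L$ and $\sin^2\theta_i\le\varepsilon$. For a good index, $c_i\ge(1-2\varepsilon)L\tan^2\theta_i$. For any other index,
$$c_i\ge\min\{\varepsilon^2L/16,\ (1-\varepsilon)\varepsilon L\}\ge2\gamma .$$

Replace $v_i$ by $e_i$ for each index that is not good, one index at a time. The family stays orthonormal, since the planes spanned by $v_i,w_i$ are mutually orthogonal. Each replacement changes $g$ by at most $2\gamma$. Indeed, the determinant equals that for the other $k-1$ vectors times a Schur complement lying in $[e^{-\gamma},e^\gamma]$.

The final subspace is the graph of a matrix $Z$ with $\|Z\|^2=\sum_{i\text{ good}}\tan^2\theta_i$. By (4.5) and $\varepsilon L\ge1$,
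$$g(V)+\sum_ic_i\ge\psi(Z)-\|Z\|^2+(1-2\varepsilon)L\|Z\|^2\ge\psi(Z)+(1-3\varepsilon)L\|Z\|^2 .$$

2) Let $V$ be the graph of $Z$. Put $s=L\|Z\|^2/k\le\gamma$ and $\Xi=LP_V+sI$. This matrix is feasible, because
$$\langle P_E,P_V\rangle=\operatorname{tr}(I+Z^\top Z)^{-1}\ge k-\|Z\|^2 .$$
Also $|u_i-b_i|\le2\gamma$ for all $i$. From $G\preceq2(G_V\oplus G_{V^\perp})$ we get
$$e^{\Xi/2}Ge^{\Xi/2}\preceq2e^s\,(e^LG_V\oplus G_{V^\perp}).$$
Since $L\ge2\gamma$, the $k$ largest eigenvalues on the right come from the first block. So $\sum_{i\le k}u_i\le k(\log2+s+L)+g(V)$. Now apply (4.4) and (4.5). □

**Theorem 4.5.** *There are absolute constants $\eta>0$ and $\ell\in\mathbb N$ for which each of the following tasks is NP-hard. The input is an integer $k$ and a rational $Y\in\mathbb P_n$, $n=11k$, with $e^{-\ell}I\preceq Y\preceq I$.*

1. *Compute $d(Y,\mathcal T_k)$ with relative error at most $\eta$.*
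2. *Find a rational $X\in\mathbb P_n$ within distance $\eta\sqrt n$ of some point of $\mathcal T_k$ nearest to $Y$.*

**Proof.** 1) Take $\delta$ from Lemma 4.2 and put $\varepsilon=\delta/64$. Fix an integer $\tau$ as in Lemma 4.3. Then fix an integer $L$ so large that $\gamma=20\tau+\log L$ satisfies
$$L\ge32\gamma/\varepsilon^2,\qquad L\ge22\gamma^2 .$$
All these numbers are absolute constants.

Let $H$ be an instance of Lemma 4.2. Define a linear map of $\mathbb R^n=(\mathbb R^k)^{11}$ by
$$\Phi(x,y_1,\dots,y_{10})=\Big(x,\ \big(e^{\tau t/2}(\sqrt{L/\tau}\,y_t-R_tx)\big)_{t=1}^{10}\Big),$$
and put $G=\Phi^\top\Phi$. Since $\sum_tR_t^2\preceq20I$, we have $\|\Phi\|_{\rm op}\le7e^{5\tau}\sqrt L$ and $\|\Phi^{-1}\|_{\rm op}\le7$. Hence $\|\log G\|_{\rm op}\le\gamma$. For this $G$,
$$\psi(Z)\ge0,\qquad L\|Z\|^2+\psi(Z)=\tau J\big(\sqrt{L/\tau}\,Z\big).$$
Apply Lemmas 4.3 and 4.4, noting that $20\tau k\le\gamma k$. We obtain $\Theta\ge0$ and
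$$(1-3\varepsilon)\tau(\tilde\mu-2\varepsilon k)\le\Theta\le\tau(\tilde\mu+\varepsilon k)+2k .$$
Put $Y_0=e^{-L}G^{-1}$ and $\rho=d(Y_0,\mathcal T_k)$. Since $\tilde\mu\le10k$ and $\tau\varepsilon\ge2$, it follows that
$$\Big|\frac{\rho^2-kL^2}{2L\tau}-\tilde\mu\Big|\le32\varepsilon k=\frac{\delta k}2,\qquad kL^2\le\rho^2\le2kL^2 .\tag{4.7}$$

Set $\eta=\delta/(18L)$ and $\ell=2L$. The spectrum of $Y_0$ lies in $[e^{-L-\gamma},e^{-L+\gamma}]$, and its blocks are fixed polynomials in the $R_t$. So a rational $Y$ with $d(Y,Y_0)\le\eta$ can be computed in polynomial time. It satisfies $e^{-\ell}I\preceq Y\preceq I$.

Suppose that $\hat\rho$ approximates $d(Y,\mathcal T_k)$ with relative error at most $\eta$. The distance to a set is $1$-Lipschitz and $\rho\ge1$, so $|\hat\rho-\rho|\le3\eta\rho$. Hence
$$|\hat\rho^2-\rho^2|\le9\eta\rho^2\le\delta kL .$$
By (4.7), $\hat\rho$ determines $\tilde\mu$, and thus $\mu(H)$, with error at most $\delta k$. This is NP-hard by Lemma 4.2.

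2) In these instances, $d(Y,\mathcal T_k)\ge L\sqrt k-1\ge2\sqrt n$. If $X$ is as stated, then $d(Y,X)$ approximates $d(Y,\mathcal T_k)$ with relative error at most $\eta/2$. Since $d(Y,X)$ can be evaluated to any fixed accuracy in polynomial time, the reduction of part 1 applies. □

We now return to Algorithm 2.1.

**Theorem 4.6.** *Fix $\alpha\in(0,\frac12)$, and let $\eta,\ell$ be as in Theorem 4.5. For every input $Y$ of that theorem there are an explicit geodesic segment $K\subset\mathbb P_n$, a point $x_0\in K$ and an explicit continuous bifunction $f$ such that:*

1. *$f$ is monotone on $K$ and satisfies (C1)–(C4) with $\alpha_1=\alpha_2=\alpha$. The inequality in (C4) holds on all of $\mathbb P_n$.*
2. *For $\lambda=1$, Algorithm 2.1 gives $y_0=I$ and $T_0=\mathcal T_k$. The possible values of $x_1$ are exactly the points of $\mathcal T_k$ nearest to $Y$. Hence computing $x_1$ within distance $\eta\sqrt n$ is NP-hard.*
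3. *With the same data, EGM gives $x_1=I$, which solves the equilibrium problem.*

**Proof.** Fix an integer $c\ge132\ell$ with $6\ell/(c-\ell)\le\alpha$. Put
$$\Lambda=\log Y,\qquad B=\Lambda+12\ell P_E,\qquad x_0=e^cY,\qquad K=\{e^{t(\Lambda+cI)}:0\le t\le1\}.$$
Then $\|B\|_{\rm op}\le12\ell$ and $\operatorname{tr}B\ge k\ell$. Define
$$\theta(X)=\frac{d(I,X)}{d(I,x_0)},\qquad \varphi(X)=\|B\|\,d(X,e^{-B}),$$
$$f(X,Z)=c\log\frac{\det Z}{\det X}+\theta(X)\big(\varphi(Z)-\varphi(X)\big).$$
The function $\varphi$ is convex and $\|B\|$-Lipschitz, and its gradient at $I$ is $B$.

1) The bifunction is continuous, vanishes on the diagonal and is convex in $Z$. Since
$$\langle B,\Lambda+cI\rangle\ge ck\ell-132k\ell^2\ge0,$$
the convex function $\varphi$ is nondecreasing along $K$. The same holds for $\theta$. Thus, on $K$,
$$f(X,Z)+f(Z,X)=-(\theta(X)-\theta(Z))(\varphi(X)-\varphi(Z))\le0 .$$
For arbitrary $X,X',Z\in\mathbb P_n$,
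$$f(X,Z)-f(X,X')-f(X',Z)=(\theta(X)-\theta(X'))(\varphi(Z)-\varphi(X'))\le\frac{\|B\|}{\|\Lambda+cI\|}\,d(X,X')\,d(X',Z).$$
The fraction is at most $12\ell/(c-\ell)\le2\alpha$, which gives (C4).

2) The objective of Step 1 is strongly convex. Its gradient at $I$ is
$$cI+B-(\Lambda+cI)=12\ell P_E,$$
which has positive inner product with the direction $\Lambda+cI$ of $K$. Hence $y_0=I$. The only subgradient is $v_0=cI+B$, so $\exp_I^{-1}x_0-v_0=-12\ell P_E$ and $T_0=\mathcal T_k$. The objective of Step 2 is
$$c\log\det Z+\tfrac12\|\log(Y^{-1/2}ZY^{-1/2})-cI\|^2=\tfrac12d^2(Y,Z)+\text{constant}.$$
Theorem 4.5 now applies.

3) On $K$, we have $d^2(Y,e^{t(\Lambda+cI)})=\|\Lambda-t(\Lambda+cI)\|^2$. This is least at $t=0$, because $\langle\Lambda,\Lambda+cI\rangle\le0$. Finally, $f(I,Z)=c\log\det Z\ge0$ for all $Z\in K$. □

**Remark 4.7.** These are worst-case results in growing dimension. In Theorem 4.6 the products $\lambda\alpha_i$ are arbitrarily small, but $d(x_0,y_0)$ is of order $\sqrt n$, so the theorem does not cover steps of small length. Theorem 3.3 concerns the projection itself, and not Step 2 for a general bifunction. We have not optimized $\eta$ or $\ell$, and we do not know the least condition number at which the projection becomes hard.
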